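\documentclass[aps,pra,twocolumn,10pt,notitlepage,floatfix]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremagain}{Theorem 1}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumptions}
\newtheorem{algo}{Algorithm}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Fast Recovery for Sparse Quantum Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum device that is good enough to attempt error correction should have relatively few significant Pauli errors, and one would like to learn them at a cost set by their number.
Harper, Yu and Flammia showed that a peeling decoder recovers an $n$-qubit Pauli channel with $s$ randomly placed errors from $O(sn)$ noisy eigenvalues in $O(sn^2)$ time.
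Here we give a short proof of their theorem, for the same algorithms and under the same assumptions.
A constant-factor surplus of bins breaks the decoding problem into clusters of at most $n$ errors.
Three counting estimates show that each cluster can be peeled, and one norm inequality controls all the error propagated within it.
The proof needs no density evolution, no cycle-free neighborhoods, and no analysis of the noise distribution after peeling has begun.
For $s=4^{\delta n}$ with $0<\delta<1/2$, it gives the explicit failure probability $O(2^{-(1-2\delta)n})$.
\end{abstract}


\maketitle

\section{Introduction}

The Pauli error rates of a quantum device are among the most useful things to know when designing error correction for it.
They are the Walsh-Hadamard transform of the channel eigenvalues, which can be estimated robustly against state preparation and measurement errors~\cite{FW}.
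There are $4^n$ rates on $n$ qubits, however, so a scalable method must exploit some structure.

Harper, Yu and Flammia~\cite{HYF} exploit sparsity.
Building on the sparse transforms of Scheibler \textit{et al}.~\cite{SHV} and Li \textit{et al}.~\cite{SPRIGHT}, they hash the rates into bins, identify a rate that is alone in its bin, subtract it from the other bins, and repeat.
This is called peeling, and the scheme has since been adapted to Hamiltonian learning~\cite{YSHY}.

The difficulty in analyzing it is that the rates are real numbers, so every subtraction leaves an error behind.
Ref.~\cite{SPRIGHT} avoids this by taking coefficients from a finite set.
In compressed sensing, Ref.~\cite{LYPPR} abandons crowded bins and recovers all but a small fraction of the coefficients.
The proof in Ref.~\cite{HYF} must recover every rate.
It imports density evolution and a bound on short cycles from Ref.~\cite{SPRIGHT}, follows the variance and independence of the noise through each subtraction, and then bounds eight ways in which a bin can be misread.

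Other approaches give different guarantees.
Population recovery yields a simple estimator from direct uses of the channel~\cite{FO}, which is a different access model.
The sparse transforms of Refs.~\cite{AZKK,CL} allow arbitrary supports and tails, but their query bounds exceed $O(sn)$.

\subsection{Main Results}

We give a short proof of the main theorem of Ref.~\cite{HYF}, restated below as Theorem~\ref{thm:main}.
All randomness is dealt with before the decoder starts, through three properties of the support and three of the initial data.
Given these properties, the analysis of the decoder is deterministic.
Besides elementary probability, we use only a standard error-correcting code and the textbook bound on sample covariance matrices.

Several ideas are borrowed.
The closest precedent is Price's analysis of the set query problem~\cite{Price}, which hashes sparsely enough that connected components are small and bounds the propagated error component by component; see also Refs.~\cite{SHOFA,GHIKPS}.
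Hashing by windows of coordinates comes from Ref.~\cite{SHV}, and stopping sets come from coding theory~\cite{Di}.
Reading a bit from two randomly shifted queries goes back to Goldreich and Levin~\cite{GL} and also appears in Ref.~\cite{SPRIGHT}.
Our contribution is to combine these with a direct count of stopping sets and with the contraction inequality~\eqref{eq:contract}.
Neither step requires any knowledge of the shape of a component.

After fixing notation in \S\ref{sec:prelim}, we outline the argument in \S\ref{sec:overview} and state the guarantee in \S\ref{sec:guarantee}.
The algorithms are specified in \S\ref{sec:algorithm}.
The proof occupies \S\ref{sec:proof} and \S\ref{sec:tail}, and \S\ref{sec:conclusion} lists some open questions.

\section{Notation and Background}\label{sec:prelim}

Write $[r]=\{0,\dots,r-1\}$ and $N=4^n$.
Pauli operators modulo phase are labeled by $m\in\F^{2n}$.
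Their commutation relations are given by the nondegenerate form $\langle k,m\rangle=k^TJm$, where the matrix $J$ swaps the two halves of a label.
The error rates $p_m$ of a Pauli channel form a probability distribution, and its eigenvalues are
\begin{equation}\label{eq:WHT}
 \lambda_k=\sum_{m\in\F^{2n}}(-1)^{\langle k,m\rangle}p_m .
\end{equation}
A query at $k$ returns $\widehat\lambda_k=\lambda_k+w_k$, where $w_k$ is noise.
Real arithmetic and array look-ups have unit cost.

We use the following consequence of the linear-time binary codes that meet the Zyablov bound.
Their decoding radius approaches $1/4$ at low rate.

\begin{fact}[Guruswami and Indyk~\cite{GI}]\label{fact:code}
For every $r$ one can construct, in time $\mathrm{poly}(r)$, a binary linear code of dimension at least $r$ and length $O(r)$ that can be decoded in time $O(r)$ from any set of errors in at most one fifth of its positions.
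\end{fact}

We also use a standard concentration bound.

\begin{fact}[{\cite[Theorem 5.39 and its proof]{Ver}}]\label{fact:cov}
Let $X_1,\dots,X_L$ be independent copies of a random vector $X\in\mathbb{R}^q$ with $\E XX^T=\mathrm{Id}$.
Suppose that $\Pr(|x\cdot X|>1+y)\le2e^{-y^2/2}$ for all unit vectors $x$ and all $y>0$.
Then for $0<\tau<1$,
\begin{equation*}
 \Pr\Bigl(\Bigl\|\frac1L\sum_tX_tX_t^T-\mathrm{Id}\Bigr\|_{\rm op}>\tau\Bigr)
 \le2\cdot9^qe^{-c_0\tau^2L},
\end{equation*}
where $c_0>0$ is an absolute constant.
\end{fact}

Indeed, the operator norm is at most twice the largest value of $|L^{-1}\sum_t(x\cdot X_t)^2-1|$ over a $1/4$-net of at most $9^q$ unit vectors $x$, and Bernstein's inequality applies at each point of the net.

\section{Algorithm Overview}\label{sec:overview}

\paragraph*{Step 1---Subsampling.}
Transforming the eigenvalues on a subspace of size $B$ sorts the error rates into $B$ bins.
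This is done for $C$ subspaces, called subsampling groups.
Call two errors adjacent if they share a bin.
When $B\ge8Cs$, an error has less than one neighbor on average, and the connected clusters are small.

\paragraph*{Step 2---Aliasing.}
Shifting the subspace by an offset $d$ multiplies $p_m$ by $(-1)^{\langle d,m\rangle}$.
Over a list of offsets, each error therefore contributes a vector of signs to its bin.
With $O(n)$ random offsets, the sign vectors in a bin and the normalized noise vector are nearly orthonormal.
A bin can then be classified by measuring lengths.

\paragraph*{Step 3---Peeling.}
A rate is estimated by projecting its bin onto its sign vector.
By near orthogonality, the errors left by earlier subtractions enter this estimate with a small coefficient.
Each bin supplies at most one estimate, and each rate lies in only $C$ bins.
Summing squares over a cluster then shows that the errors cannot build up.

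\section{Recovery guarantee from noisy eigenvalues}\label{sec:guarantee}

The hypotheses are those of Ref.~\cite{HYF}.

\begin{assumption}\label{ass}
Let $\K$ be the support of the error rates $\boldsymbol p$, and let $B$ be the number of bins per group.
\begin{itemize}
\item[\textbf{A1}] $\K$ is a uniformly random $s$-element subset of $\F^{2n}$, where $s=4^{\delta n}$ for a fixed $0<\delta<1/2$.
\item[\textbf{A2}] The $w_k$ are independent $\mathcal N(0,\xi^2)$ variables, independent of $\boldsymbol p$, with $\xi>0$.
\item[\textbf{A3}] All $m\in\K$ have $p_m\ge\epsilon_0\ge2\xi/\sqrt B$, and $\xi^2\le\min(B/s^2,1)$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass}, Algorithms~\ref{alg:sub}, \ref{alg:peel} and \ref{alg:bd}, with the parameters of Definitions~\ref{def:groups} and \ref{def:offsets}, use $O(sn)$ eigenvalue queries and $O(sn^2)$ time.
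Except with probability $\mathbb P_F=O(2^{-(1-2\delta)n})=e^{-\Omega(n)}$, their output $\widehat{\boldsymbol p}$ has support $\K$ and satisfies $\|\widehat{\boldsymbol p}-\boldsymbol p\|_\infty\le2\xi/\sqrt B$.
\end{theorem}
\begin{proof}
See \S\ref{sec:proof}.
\end{proof}

The original statement leaves the design parameters to be chosen, with $C=O(1)$, $B=O(s)$ and $O(n)$ offsets, and ours are one such choice.
Taking $B\ge8Cs$ loses nothing in the guarantee.
If A3 holds for some $B_0=O(s)$, then it holds for every larger $B$, and the error bound for $B$ implies the one for $B_0$.

The detector thresholds $\gamma_1,\gamma_2\in(0,1)$ are arbitrary constants, as in Ref.~\cite{HYF}.
Implied constants may depend on them and on $\delta$, and we take $n$ large throughout.
The values of the nonzero rates may depend on $\K$ in any way.
We never use the condition $\xi^2\le\min(B/s^2,1)$.

\section{Provable Recovery Algorithm}\label{sec:algorithm}

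Three abbreviations recur:
\begin{equation*}
 \nu=\frac{\xi}{\sqrt B},\quad
 \theta=\frac{s}{2^n},\quad
 \tau=\frac{\min(\gamma_1,\gamma_2,C^{-1/2})}{300}.
\end{equation*}
Here $\nu$ is the noise level in a bin, $\theta=2^{-(1-2\delta)n}$ is the scale of the failure probability, and $\tau$ is a constant tolerance.
By A3, every nonzero rate is at least $2\nu$.

\begin{definition}[Subsampling groups]\label{def:groups}
Fix an integer $C\ge1/\delta$, and take $B=2^b$ with $8Cs\le B=O(s)$.
Choose windows $A_c\subseteq[2n]$, for $c\in[C]$, that have size $b$ and together cover $[2n]$.
This is possible because $Cb\ge2n$.
Let $M_c\in\F^{2n\times b}$ be the matrix for which $M_c^Tm$ is the restriction of $m$ to $A_c$.
The \emph{bin} $v=(c,j)$ contains the $N/B$ labels with $M_c^Tm=j$, and $\K_v$ is the set of those that lie in $\K$.
\end{definition}

With $C=2\lceil1/(2\delta)\rceil$, each window can be placed within one half of the label.
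The sampled subspaces are then stabilizer groups.

\begin{definition}[Offsets]\label{def:offsets}
Apply Fact~\ref{fact:code} with $r=\lceil\kappa n/\tau^2\rceil$, where $\kappa\ge4$ is an absolute constant fixed in \S\ref{sec:tail}.
Let $P_1$ be the length of the code, so that $\kappa n/\tau^2\le P_1=O(n)$.
Set all but $2n$ message bits to zero, and write the resulting encoding as $m\mapsto(\langle g_t,m\rangle)_{t\in[P_1]}$.
Group $c$ uses three \emph{blocks} of offsets, each indexed by $t\in[P_1]$:
\begin{equation*}
 (d_{c;t})_t,\qquad(u_{c;t})_t,\qquad(u_{c;t}+g_t)_t .
\end{equation*}
All the $d_{c;t}$ and $u_{c;t}$ are independent and uniform in $\F^{2n}$.
The first block holds the \emph{random offsets}, and the other two hold the \emph{coded offsets}.
The routine \texttt{Decode} adds the sign bits of the two coded blocks modulo $2$ and decodes the sum.
It returns the label $0$ if the decoder gives no label within its time bound.
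\end{definition}

The coded offsets generate a linear code of dimension $2n$ and relative distance above $1/5$, so they have the form required in Ref.~\cite{HYF}.
The purpose of the pairing is that \emph{each block, taken alone, is a list of independent uniform offsets}.
One argument will therefore cover all three blocks.

Once a block $(d_t)_t$ is specified, we regard a function of the offset as a vector in $\mathbb R^{P_1}$, and we write
\begin{equation*}
 (x,y)=\frac1{P_1}\sum_tx_ty_t,\qquad\|x\|^2=(x,x).
\end{equation*}
The sign vector of a label $m$ is $\chi_m=((-1)^{\langle d_t,m\rangle})_t$, and $\|\chi_m\|=1$.
We keep the numbering of the algorithms from Ref.~\cite{HYF}.

\begin{algo}[Subsampling and transform]\label{alg:sub}
For each group $c$ and each of its offsets $d$, use a fast Walsh-Hadamard transform to compute, for all bins $v=(c,j)$,
\begin{equation*}
 U_v(d)=\frac1B\sum_{\ell\in\F^b}(-1)^{j\cdot\ell}\,\widehat\lambda_{JM_c\ell+d}.
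\end{equation*}
\end{algo}

\begin{algo}[Peeling decoder]\label{alg:peel}
Start with $\widehat{\boldsymbol p}=0$ and $T_v=1$ for all $v$.
Sweep $n$ times through the bins in a fixed order, calling Algorithm~\ref{alg:bd} on each bin $v$ that is not retired.
When it reports a single-ton $(\widehat m,a)$, set $\widehat p_{\widehat m}=a$ and retire $v$.
Then, in each other group, update the bin $v'$ that contains $\widehat m$, at all of its offsets:
\begin{align*}
 U_{v'}&\leftarrow U_{v'}-a\chi_{\widehat m},\\
 T_{v'}&\leftarrow T_{v'}+\frac{T_v}{P_1}+\frac{(P_1-1)B}{P_1N}.
\end{align*}
After the last sweep, return $\widehat{\boldsymbol p}$.
\end{algo}

\begin{algo}[Bin detector]\label{alg:bd}
All norms and inner products here refer to the first block.
\begin{enumerate}
\item If $\|U_v\|^2\le T_v(1+\gamma_1)\nu^2$, report a zero-ton and stop.
\item Apply \texttt{Decode} to the sign bits of $U_v$ at the coded offsets ($1$ for negative, $0$ otherwise) to obtain $\widehat m$. Put $a=(\chi_{\widehat m},U_v)$.
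\item If $\|U_v-a\chi_{\widehat m}\|^2\le T_v(1+\gamma_2)\nu^2$, report the single-ton $(\widehat m,a)$. Otherwise report a multi-ton.
\end{enumerate}
\end{algo}

Two conventions deserve mention.
Ref.~\cite{HYF} pairs $j$ with $\ell$ symplectically, which only relabels the sum in Algorithm~\ref{alg:sub}.
Also, its pseudocode leaves the retirement of $v$ implicit.
Retirement expresses the rule, stated in its text, that peeling a label deletes the label's edges.
Without it, the same rate would be subtracted again in the next sweep.

\begin{lemma}[Bin contents]\label{lem:bins}
On each block, Algorithm~\ref{alg:sub} produces
\begin{equation*}
 U_v=\sum_{m\in\K_v}p_m\chi_m+W_v ,
\end{equation*}
where $W_v(d)=B^{-1}\sum_\ell(-1)^{j\cdot\ell}w_{JM_c\ell+d}$ for $v=(c,j)$.
For fixed $c$ and $d$, the $B$ variables $W_v(d)$ are independent $\mathcal N(0,\nu^2)$.
\end{lemma}
\begin{proof}
Substitute \eqref{eq:WHT} and use $\langle JM_c\ell,m\rangle=\ell\cdot M_c^Tm$.
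The average of $(-1)^{\ell\cdot(j+M_c^Tm)}$ over $\ell$ is $1$ if $M_c^Tm=j$ and $0$ otherwise.
The noise terms are $B^{-1/2}$ times an orthogonal transform of $B$ distinct variables $w_k$.
\end{proof}

\section{Proof of Main Theorem}\label{sec:proof}

We recall the claim.

\begin{theoremagain}
Under Assumptions~\ref{ass}, Algorithms~\ref{alg:sub}--\ref{alg:bd} with the parameters above use $O(sn)$ queries and $O(sn^2)$ time.
With probability $1-O(\theta)$ they recover $\K$ and achieve $\|\widehat{\boldsymbol p}-\boldsymbol p\|_\infty\le2\nu$.
\end{theoremagain}

\begin{proof}
\emph{Resources.}
Algorithm~\ref{alg:sub} makes $3CP_1B=O(sn)$ queries.
Forming the query labels and computing the $3CP_1$ transforms takes $O(sn^2)$ time.
One evaluation of the detector, or one update of a bin, takes $O(n^2)$ time.
Each single-ton report retires a bin, so there are at most $C^2B$ updates.
We store the detector's answer for each bin and recompute it only after an update.
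Peeling then takes $O(sn^2)$ time, including the $nCB$ look-ups made by the sweeps.

\medskip
\emph{The good event.}
Join two elements of $\K$ if they share a bin, and call the connected components \emph{clusters}.
Each nonempty $\K_v$ lies within one cluster.
A \emph{stopping set} is a nonempty set of labels that meets no bin in exactly one element.
Lemma~\ref{lem:support} below shows that, with probability $1-O(\theta)$:
\begin{itemize}
\item[\textbf{S1}] Every cluster has at most $n$ elements.
\item[\textbf{S2}] $\K$ contains no stopping set.
\item[\textbf{S3}] Every $\K_v$ is linearly independent over $\F$.
\end{itemize}

Define the \emph{ideal run} to be Algorithm~\ref{alg:peel} with a perfect detector.
This detector reports a zero-ton, single-ton or multi-ton when $\K_v$ has zero, one or more labels not yet found, and it names the label of a single-ton.
The sequence of types and labels that it reports depends only on $\K$.

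By S2, the unfound part of a cluster, if nonempty, meets some bin in exactly one label.
That label is found during the next sweep.
By S1, the ideal run therefore finds all of $\K$ in $n$ sweeps.
Let $v(m)$ be the bin in which it finds $m$.
These bins are distinct, since each is retired after use.
Put $z_m=(\chi_m,W_{v(m)})$, computed on the first block of that bin.

Lemma~\ref{lem:noise} below shows that, given S1--S3, the following hold with probability $1-O(\theta)$:
\begin{itemize}
\item[\textbf{N1}] For every bin $v$, each of its blocks, and every label $m'$, the vectors $\chi_m$ for $m\in\K_v\cup\{m'\}$, together with $W_v/\nu$, have a Gram matrix within $\tau$ of the identity in operator norm.
\item[\textbf{N2}] For every bin $v$ and each of its blocks, at most $0.09P_1$ entries of $W_v$ exceed $1.9\nu$ in absolute value.
\item[\textbf{N3}] Every cluster $Q$ has $\sum_{m\in Q}z_m^2\le\tau^2\nu^2$.
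\end{itemize}

Assume all six properties.
We show by induction on the detector calls that the actual run reports the same types and labels as the ideal run.
Suppose that it has done so up to some moment.

\medskip
\emph{The accumulated error is small.}
Put $e_m=p_m-\widehat p_m$ if $m$ has been found, and $e_m=0$ otherwise.
For a set $S$ of labels, write $\|e_S\|_2^2=\sum_{m\in S}e_m^2$.
By Lemma~\ref{lem:bins}, a bin $v$ that is not retired now holds, on each block,
\begin{equation}\label{eq:state}
 U_v=\sum_{\substack{m\in\K_v\\ \text{unfound}}}p_m\chi_m+R_v+W_v,
\end{equation}
where $R_v=\sum_{m\in\K_v}e_m\chi_m$.

When a label $m$ was found, it was the only unfound label in $v(m)$.
Its estimate was therefore
\begin{equation*}
 \widehat p_m=p_m+z_m+\sum_{m'\in\K_{v(m)}\setminus\{m\}}(\chi_m,\chi_{m'})\,e_{m'} .
\end{equation*}
By N1, the off-diagonal part of a row of the Gram matrix has Euclidean norm at most $\tau$.
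Hence
\begin{equation*}
 |e_m|\le|z_m|+\tau\|e_{\K_{v(m)}}\|_2 .
\end{equation*}
Now let $m$ range over a cluster $Q$.
The bins $v(m)$ are distinct, each $\K_{v(m)}$ lies in $Q$, and each label lies in $C$ bins.
Thus $\sum_{m\in Q}\|e_{\K_{v(m)}}\|_2^2\le C\|e_Q\|_2^2$.
The triangle inequality and N3 give
\begin{equation}\label{eq:contract}
 \|e_Q\|_2\le\tau\nu+\tau\sqrt C\,\|e_Q\|_2 .
\end{equation}
Since $\tau\sqrt C\le1/2$, we conclude that
\begin{equation}\label{eq:error}
 \|e_Q\|_2\le2\tau\nu\quad\text{for every cluster }Q.
\end{equation}

\medskip
\emph{The next call is correct.}
Each bin has been updated at most $n$ times, and $n(2/P_1+B/N)\le1$.
By induction over the updates, $1\le T_v\le2$ for all $v$.
Both thresholds of Algorithm~\ref{alg:bd} therefore lie between $(1+9\tau)\nu^2$ and $4\nu^2$.

Let $v$ be the next bin examined.
By N1 and \eqref{eq:error}, we have $\|R_v\|\le3\tau\nu$ and $\|W_v\|\le(1+\tau)\nu$ on every block, so
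\begin{equation}\label{eq:small}
 \|R_v+W_v\|^2\le(1+9\tau)\nu^2 .
\end{equation}
On the other hand, suppose that $\K_v$ has an unfound label $m$.
For every $m'\ne m$ and every real $a$, N1 and \eqref{eq:state} give
\begin{equation}\label{eq:large}
 \|U_v-a\chi_{m'}\|^2\ge(1-\tau)(p_m^2+\nu^2)>4\nu^2 ,
\end{equation}
because $p_m\ge2\nu$.
Taking $a=0$ shows that such a bin is never reported as a zero-ton.
There are now three cases.

If $\K_v$ has no unfound label, then $U_v=R_v+W_v$, and \eqref{eq:small} makes the detector report a zero-ton.

If it has two or more, then one of them differs from $\widehat m$, whatever \texttt{Decode} returns.
By \eqref{eq:large}, the detector reports a multi-ton.

If it has exactly one, say $m$, consider either coded block.
Since $\|R_v\|\le3\tau\nu$, the fraction of entries of $R_v$ with absolute value at least $0.1\nu$ is at most $900\tau^2\le0.01$.
Together with N2, this gives $|R_v+W_v|<2\nu\le p_m$ in at least nine tenths of the positions.
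In those positions $U_v$ has the sign of $\chi_m$.
The sum of the two blocks of sign bits thus equals
\begin{equation*}
 \langle u_{c;t},m\rangle+\langle u_{c;t}+g_t,m\rangle=\langle g_t,m\rangle
\end{equation*}
in at least four fifths of the positions, and \texttt{Decode} returns $m$.
On the first block, the coefficient $a=(\chi_m,U_v)$ minimizes $\|U_v-a\chi_m\|$, so
\begin{equation*}
 \|U_v-a\chi_m\|\le\|U_v-p_m\chi_m\|=\|R_v+W_v\| .
\end{equation*}
By \eqref{eq:small}, the detector reports a single-ton with label $m$.

This completes the induction.
The algorithm finds exactly the labels in $\K$, and \eqref{eq:error} at the end of the run gives $\|\widehat{\boldsymbol p}-\boldsymbol p\|_\infty\le2\tau\nu<2\nu$.
In particular, $\widehat p_m>0$ for all $m\in\K$.
\end{proof}

\section{Tail bounds}\label{sec:tail}

It remains to show that the six properties are likely.
None of them involves the actual run of the decoder.

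\begin{lemma}\label{lem:support}
S1--S3 hold with probability $1-O(\theta)$.
\end{lemma}
\begin{proof}
By A1, a fixed set of $r$ labels lies in $\K$ with probability at most $(s/N)^r$.
For each property, we count the sets that would witness its failure.

\emph{S1.}
Any label shares a bin with at most $\Delta=CN/B$ others.
A cluster with more than $n$ elements contains a tree with $n$ edges.
Such a tree is specified by its root ($N$ choices), its shape as a rooted plane tree (at most $4^n$), and a neighbor for each edge (at most $\Delta^n$).
So S1 fails with probability at most
\begin{equation*}
 N(4\Delta)^n\Bigl(\frac sN\Bigr)^{n+1}=s\Bigl(\frac{4Cs}{B}\Bigr)^n\le\frac{s}{2^n}=\theta .
\end{equation*}

\emph{S2.}
A stopping set in $\K$ remains one when it is intersected with a cluster that it meets.
So if S1 holds and S2 fails, $\K$ contains a stopping set of some size $2\le r\le n$.
Its elements occupy at most $r/2$ bins in each group.

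Shrink the windows to sets $A_c'\subseteq A_c$ that partition $[2n]$.
The $r$ labels show at most $r/2$ different patterns on each $A'_c$.
They are therefore specified by listing $\lfloor r/2\rfloor$ patterns for each $c$ and assigning one of these patterns to each label.
The number of stopping sets of size $r$ is thus at most
\begin{equation*}
 \prod_{c\in[C]}2^{|A'_c|r/2}\,r^r\le N^{r/2}n^{Cr}.
\end{equation*}
Since $s/\sqrt N=\theta$, the probability that S1 holds and S2 fails is at most $\sum_{r\ge2}(n^C\theta)^r=O(n^{2C}\theta^2)$.

\emph{S3.}
If S3 fails, then either $0\in\K$, or some $r\ge2$ elements of $\K$ in one bin sum to zero.
In the second case there are $C$ choices for the group, $N$ for the first label, and at most $N/B$ for each of the next $r-2$.
The last label is then determined.
So S3 fails with probability at most
\begin{equation*}
 \frac sN+\sum_{r\ge2}CN\Bigl(\frac NB\Bigr)^{r-2}\Bigl(\frac sN\Bigr)^r\le\frac sN+2C\theta^2 .
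\end{equation*}
Because $\theta$ is exponentially small, all three bounds are $O(\theta)$.
\end{proof}

\begin{lemma}\label{lem:noise}
For a sufficiently large absolute constant $\kappa$, and any fixed $\K$ satisfying S1--S3, properties N1--N3 hold with probability $1-O(\theta)$.
\end{lemma}
\begin{proof}
Each condition in N1--N3 concerns only the first blocks, only the second blocks, or only the third blocks.
We may therefore treat these three families separately.

A family consists of $CP_1$ independent uniform offsets.
Two of its queries that use different offsets coincide with probability $1/N$, and two that use the same offset are distinct.
So all its queries are distinct except with probability $(CP_1B)^2/N=O(n^2\theta^2)$.
Give any repeated query fresh noise, which changes nothing outside this event.
At that additive cost, Lemma~\ref{lem:bins} lets us assume that all entries of all the $W_v$ in the family are independent $\mathcal N(0,\nu^2)$ variables, independent of the offsets.

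\emph{N1.}
Fix $v$, a block and $m'$.
Let $X_t$ list the $t$th entries of the vectors in N1, of which there are at most $n+2$.
The $X_t$ are independent and identically distributed.
They satisfy $\E X_tX_t^T=\mathrm{Id}$, because distinct characters are orthonormal and the noise is independent of them with mean zero.

By S3, the coordinates of $X_t$ indexed by $\K_v$ are independent uniform signs.
For a unit vector $x$, these coordinates and the Gaussian coordinate contribute to $x\cdot X_t$ a sum $Y$ with $\E e^{yY}\le e^{y^2/2}$ for all real $y$.
Hence $\Pr(|Y|>y)\le2e^{-y^2/2}$ for $y>0$.
The coordinate $m'$, if it is not in $\K_v$, contributes at most $1$ in absolute value.
So Fact~\ref{fact:cov} applies.
Summing over bins, blocks and $m'$, N1 fails with probability at most
\begin{equation*}
 6CBN\cdot9^{n+2}e^{-c_0\tau^2P_1}.
\end{equation*}

\emph{N2.}
A standard Gaussian exceeds $1.9$ in absolute value with probability less than $0.06$.
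By Hoeffding's inequality, N2 fails with probability at most
\begin{equation*}
 3CB\,e^{-2(0.03)^2P_1}.
\end{equation*}

\emph{N3.}
The bins $v(m)$ are distinct and are determined by $\K$.
Given the offsets, the $z_m$ are therefore independent $\mathcal N(0,\nu^2/P_1)$ variables, and $\E\exp(P_1z_m^2/4\nu^2)=\sqrt2$.
There are at most $s$ clusters, each of size at most $n$.
By Markov's inequality, N3 fails with probability at most
\begin{equation*}
 s\,2^{n/2}e^{-\tau^2P_1/4}.
\end{equation*}

For large $n$ we have $s\le CB\le N$, so all three prefactors are $e^{O(n)}$ with an absolute implied constant.
Since $P_1\ge\tau^2P_1\ge\kappa n$, a large enough $\kappa$ makes the three bounds sum to at most $2^{-n}\le\theta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The recovery guarantee of Ref.~\cite{HYF} follows from small clusters and nearly orthonormal sign vectors.
Cycles in the decoding graph need no special treatment, because \eqref{eq:contract} uses only that each bin supplies at most one estimate.
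The variance array $T$ matters only through the bound $1\le T_v\le2$, so the same proof works with $T_v=1$ throughout.

Some questions remain.
We have not optimized constants, and our number of offsets is much larger than one would use in an experiment.
Can a similarly short argument reach $B$ close to $s$, where a giant cluster appears?
Assumption A1 enters only through Lemma~\ref{lem:support}, so the proof covers every support that satisfies S1--S3.
It would be useful to find shallow circuits that enforce such properties for the low-weight errors of real devices.

\begin{thebibliography}{99}

\bibitem{FW} S.~T. Flammia and J.~J. Wallman, \emph{Efficient estimation of Pauli channels}, ACM Trans. Quantum Comput. \textbf{1}, 3 (2020), arXiv:1907.12976.

\bibitem{HYF} R.~Harper, W.~Yu, and S.~T. Flammia, \emph{Fast estimation of sparse quantum noise}, PRX Quantum \textbf{2}, 010322 (2021), arXiv:2007.07901. We follow the numbering of the 2020 arXiv version.

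\bibitem{SHV} R.~Scheibler, S.~Haghighatshoar, and M.~Vetterli, \emph{A fast Hadamard transform for signals with sub-linear sparsity in the transform domain}, IEEE Trans. Inf. Theory \textbf{61}, 2115 (2015), arXiv:1310.1803.

\bibitem{SPRIGHT} X.~Li, J.~K. Bradley, S.~Pawar, and K.~Ramchandran, \emph{SPRIGHT: A fast and robust framework for sparse Walsh-Hadamard transform}, arXiv:1508.06336.

\bibitem{YSHY} W.~Yu, J.~Sun, Z.~Han, and X.~Yuan, \emph{Robust and efficient Hamiltonian learning}, Quantum \textbf{7}, 1045 (2023), arXiv:2201.00190.

\bibitem{LYPPR} X.~Li, D.~Yin, S.~Pawar, R.~Pedarsani, and K.~Ramchandran, \emph{Sub-linear time support recovery for compressed sensing using sparse-graph codes}, arXiv:1412.7646.

\bibitem{FO} S.~T. Flammia and R.~O'Donnell, \emph{Pauli error estimation via population recovery}, Quantum \textbf{5}, 549 (2021), arXiv:2105.02885.

\bibitem{AZKK} A.~Amrollahi, A.~Zandieh, M.~Kapralov, and A.~Krause, \emph{Efficiently learning Fourier sparse set functions}, in Advances in Neural Information Processing Systems 32 (2019).

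\bibitem{CL} M.~Cheraghchi and J.~Lyu, \emph{A nonadaptive sparse Fourier transform in every dimension}, arXiv:2611.25334.

\bibitem{Price} E.~Price, \emph{Efficient sketches for the set query problem}, in Proc. 22nd ACM-SIAM Symposium on Discrete Algorithms (2011), arXiv:1007.1253.

\bibitem{SHOFA} M.~Bakshi, S.~Jaggi, S.~Cai, and M.~Chen, \emph{SHO-FA: Robust compressive sensing with order-optimal complexity, measurements, and bits}, arXiv:1207.2335.

\bibitem{GHIKPS} B.~Ghazi, H.~Hassanieh, P.~Indyk, D.~Katabi, E.~Price, and L.~Shi, \emph{Sample-optimal average-case sparse Fourier transform in two dimensions}, in Proc. 51st Allerton Conference (2013), arXiv:1303.1209.

\bibitem{Di} C.~Di, D.~Proietti, I.~E. Telatar, T.~J. Richardson, and R.~L. Urbanke, \emph{Finite-length analysis of low-density parity-check codes on the binary erasure channel}, IEEE Trans. Inf. Theory \textbf{48}, 1570 (2002).

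\bibitem{GL} O.~Goldreich and L.~A. Levin, \emph{A hard-core predicate for all one-way functions}, in Proc. 21st ACM Symposium on Theory of Computing (1989), p.~25.

\bibitem{GI} V.~Guruswami and P.~Indyk, \emph{Linear-time encodable/decodable codes with near-optimal rate}, IEEE Trans. Inf. Theory \textbf{51}, 3393 (2005).

\bibitem{Ver} R.~Vershynin, \emph{Introduction to the non-asymptotic analysis of random matrices}, in \emph{Compressed Sensing: Theory and Applications} (Cambridge University Press, 2012), pp.~210--268, arXiv:1011.3027.

\end{thebibliography}

\end{document}
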